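# Sharp Derivative Bounds for the Unrolled Value Function in Perturbed Pessimistic Bilevel Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value-function methods for bilevel optimization replace the lower level optimal value $f^*$ by the value $f_J$ reached after $J$ gradient steps. For a jointly convex lower level with multiple solutions, the known bounds on the gradient and the smoothness constant of $f_J$ are $O(J)$ and $O(J^3)$. We determine the exact worst-case order of every derivative. The gradients converge uniformly to $\nabla f^*$ at the rate $J^{-1/2}$. The smoothness constant is of order $J$, and the second derivatives can diverge almost everywhere at nearly this rate even when $f^*$ is a parabola. For smooth data the $q$-th derivative is of order $J^{q-3/2}$, and one polynomial attains this order for all $q\ge2$. We also find the exact orders without joint convexity. As an application, the log-barrier approach to perturbed pessimistic bilevel problems is shown to converge when the value-function constraint is active.

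## 1. Introduction

Hyperparameter tuning and adversarial training lead to bilevel problems whose lower level (LL) can have many solutions. A cautious leader guards against every nearly optimal response by solving the perturbed pessimistic bilevel problem PBP$\epsilon$ [1, 2]:
$$\min_{x\in\mathcal X}\varphi_\epsilon(x),\qquad \varphi_\epsilon(x):=\max\{F(x,y):y\in\mathcal Y,\ f(x,y)\le f^*(x)+\epsilon\},\tag{1}$$
where $\epsilon>0$ and $f^*(x):=\min_{y\in\mathcal Y}f(x,y)$. The function $f^*$ is rarely available. Building on [3], the method PVFIM of Huo, Liu and Su [1] substitutes the *unrolled value function*
$$f_J(x):=f(x,y_J(x)),\qquad y_{j+1}(x)=\operatorname{proj}_{\mathcal Y}\big(y_j(x)-L^{-1}\nabla_yf(x,y_j(x))\big),\tag{2}$$
with a fixed starting point $y_0\in\mathcal Y$, and moves the constraint into a logarithmic barrier.

In [1], $f$ is jointly convex. Thus $f^*$ is convex and differentiable, and $f_J\to f^*$ uniformly. Yet the estimates in [1, Lemma 4] deteriorate with $J$: the gradient of $f_J$ is bounded by $O(J)$ and its Lipschitz constant by $O(J^3)$. These estimates lead to an outer stepsize of order $J^{-4}$. We therefore ask: *as $f_J$ approaches the well-behaved function $f^*$, do its derivatives really blow up, and how fast?*

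Earlier work gives a detailed picture when the iteration is a contraction. Derivatives of the iterates then converge [4, 5], and $\nabla f_J$ converges even faster [6]. Transient growth is studied in [7, 8], and smoothness bounds independent of $J$ are obtained under strong convexity in [9]. These estimates degenerate as the strong convexity modulus tends to zero. For convex problems, the standard tool is nonexpansiveness of the gradient step, which gives sensitivity linear in $J$ [1, 10]. Duality offers another way to compute $\nabla f^*$ [11], but it does not describe $f_J$. To our knowledge, no sharp bounds for the derivatives of (2) were known without a growth condition on the LL problem.

This paper answers the question as follows.

1. Gradients converge. Under joint convexity, $\|\nabla f_J-\nabla f^*\|=O(J^{-1/2})$ uniformly. Under convexity in $y$ alone, $\nabla f_J\to\nabla f^*$ almost everywhere.
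2. Higher derivatives can diverge, and Table 1 gives their exact orders. Each entry is attained by a function independent of $J$. In the last two rows this function is a polynomial.
3. Under the LL assumptions of [1], second derivatives can diverge at almost every point, within a polylogarithmic factor of the worst rate.
4. Convergence of the barrier approach requires neither the uniform slack assumption of [1] nor any relation between $J$ and the barrier parameter.

| Quantity | Bound in [1] | Convex in $y$ | Jointly convex |
|---|---|---|---|
| $[y_J]_1$ | $J$ | $J$ | $J^{1/2}$ |
| $[f_J-f^*]_1$ | $J$ | $1$ | $J^{-1/2}$ |
| $[y_J]_2$, Lipschitz Hessian | $J^3$ | $J^3$ | $J^2$ |
| $[f_J]_2$, Lipschitz Hessian | $J^3$ | $J^2$ | $J$ |
| $[y_J]_q$, smooth $f$ | none | $J^{(3q-1)/2}$ | $J^{q-1/2}$ |
| $[f_J]_q$, smooth $f$, $q\ge2$ | none | $J^{3(q-1)/2}$ | $J^{q-3/2}$ |

*Table 1. Orders in $J$. The last two columns are sharp.*

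Section 2 fixes the setting, and Section 3 describes the barrier algorithm. Section 4 states the upper bounds, Section 5 gives the matching examples, and Section 6 concludes. Proofs are in the appendices.

**Notations.** $\|\cdot\|$ is the Euclidean or operator norm. We write $[g]_q$ for the Lipschitz constant of $\nabla^{q-1}g$ on $\mathcal X$, so $[g]_q=\sup_{\mathcal X}\|\nabla^qg\|$ for smooth $g$. The set of LL solutions is $\mathcal S(x)$, the normal cone is $\mathcal N_{\mathcal Y}$, and $\partial$ is the Clarke generalized gradient.

## 2. Preliminaries

### 2.1. Problem Setting

The first assumption is in force throughout. The others are invoked when needed.

**Assumption 1.** The sets $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^m$ are compact and convex with nonempty interiors, and $D:=\operatorname{diam}\mathcal Y$. The function $f$ is $C^2$ near $\mathcal X\times\mathcal Y$. On that set it is convex in $y$ and satisfies $\|\nabla^2f\|\le L$.

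**Assumption 2.** $f$ is jointly convex on $\mathcal X\times\mathcal Y$.

**Assumption 3.** $y-L^{-1}\nabla_yf(x,y)\in\mathcal Y$ for all $(x,y)\in\mathcal X\times\mathcal Y$.

**Assumption 4.** $\nabla_{yx}f$ and $\nabla_{yy}f$ are $\rho$-Lipschitz on $\mathcal X\times\mathcal Y$.

Assumptions 1–4 correspond to the LL hypotheses of [1, Lemma 4]. Assumption 3 makes the projection in (2) inactive, so that $f_J$ is differentiable. In Table 1, "Lipschitz Hessian" means Assumptions 3 and 4, and "smooth" means Assumption 3 together with the next one.

**Assumption 5.** For some $r_0>0$, $f$ is $C^\infty$ near $\mathcal X\times\{y:\operatorname{dist}(y,\mathcal Y)\le r_0\}$ and convex in $y$ on that set.

The upper level enters only in the application.

**Assumption 6.** $F$ is $C^1$ near $\mathcal X\times\mathcal Y$. On that set, $\|\nabla F\|\le h_0$, $\nabla F$ is $h_1$-Lipschitz, and $F$ is $\mu$-strongly concave in $y$.

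### 2.2. Basic Tools

We collect two standard lemmas, with short proofs in Appendix A. The summability argument for the first is of the kind used in [12].

**Lemma 1.** Fix $x$ and let $d_j:=\|y_{j+1}-y_j\|$. Then $y_J$ converges to a point of $\mathcal S(x)$, and
$$0\le f_J-f^*\le \frac{LD^2}{2J},\qquad d_{J-1}\le\frac{2D}{J},\qquad Jd_{J-1}\to0.$$
Moreover, $\|\nabla_yf(x,y_J)+\nu_J\|\le Ld_{J-1}$ for some $\nu_J\in\mathcal N_{\mathcal Y}(y_J)$. Under Assumption 3 one can take $\nu_J=0$.

**Lemma 2.** Under Assumption 2, for all $w,w'\in\mathcal X\times\mathcal Y$,
$$\|\nabla f(w)-\nabla f(w')\|^2\le L\langle\nabla f(w)-\nabla f(w'),w-w'\rangle.\tag{3}$$
Furthermore, $f^*$ is $C^1$ on $\mathcal X$, with $\nabla f^*(x)=\nabla_xf(x,y^*)$ for every $y^*\in\mathcal S(x)$.

We also use Danskin's theorem in the following form. If $g$ is $C^1$ and $\nabla_xg(x,\cdot)$ is constant on the maximizers of $g(x,\cdot)$ over $\mathcal Y$, then $\max_{y\in\mathcal Y}g(\cdot,y)$ is differentiable at $x$ with that gradient.

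## 3. Algorithm

For $\tau\in(0,1]$, the approximate minimax problem of [1] is $\min_{x\in\mathcal X}\varphi_{\epsilon,\tau,J}(x)$, where
$$\varphi_{\epsilon,\tau,J}(x):=\max_{y\in\mathcal Y}G(x,y),\qquad G(x,y):=F(x,y)+\tau\ln\big(f_J(x)+\epsilon-f(x,y)\big).$$
We call the argument of the logarithm the *slack*.

**Definition 1.** A point $(x,y)\in\mathcal X\times\mathcal Y$ with positive slack is a *$\sigma$-equilibrium* if, for all $x'\in\mathcal X$ and $y'\in\mathcal Y$,
$$\langle\nabla_xG(x,y),x'-x\rangle\ge-\sigma,\qquad\langle\nabla_yG(x,y),y'-y\rangle\le\sigma .$$

Up to a constant factor in $\sigma$, this includes the first order Nash equilibria of [1, Definition 3]. We use a version of [1, Algorithm 2] with exact inner maximization and the full gradient of $G$. Put
$$\Lambda:=\frac{1+h_0D}{\epsilon},\qquad K_J:=h_1+\frac{h_1^2}{\mu}+4\Lambda(L+2\rho D)J.$$

**Algorithm 1.** Given $\tau,J,\sigma$ and $x\in\mathcal X$, repeat:

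1. Let $y$ be the maximizer of $G(x,\cdot)$ over $\mathcal Y$.
2. If $(x,y)$ is a $\sigma$-equilibrium, return it.
3. Replace $x$ by $\operatorname{proj}_{\mathcal X}\big(x-K_J^{-1}\nabla_xG(x,y)\big)$.

**Remark 1.** Assumption 7 of [1] requires the slack at the maximizer to be at least some $c>0$, for all $\tau,J,x$. Let $\tau\to0$ and $J\to\infty$ in the optimality condition for that maximizer. Every limit point maximizes $F(x,\cdot)$ over all of $\mathcal Y$ and is feasible in (1). The assumption therefore forces $\varphi_\epsilon(x)=\max_{y\in\mathcal Y}F(x,y)$. When the constraint matters, the coefficient of $\nabla f_J$ in $\nabla_xG$ does not tend to zero, so one needs the limit of $\nabla f_J$.

## 4. Theoretical Results

From now on, $N:=\sqrt J$ if Assumption 2 holds, and $N:=J$ otherwise.

### 4.1. Convergence of the Gradients

The first theorem allows active projections.

**Theorem 1.**

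1. We have $[y_J]_1\le J$ and $[f_J-f^*]_1\le3LD$, and $\nabla f_J(x)\to\nabla f^*(x)$ for almost every $x\in\mathcal X$.
2. Under Assumption 2,
$$[y_J]_1\le\sqrt{J/2},\qquad [f_J-f^*]_1\le 3LD/\sqrt J.$$

The gain in part 2 arises because joint convexity makes the *squared* sensitivity grow by a bounded amount at each step.

### 4.2. Growth of the Higher Derivatives

**Theorem 2.** Under Assumptions 3 and 4,
$$[y_J]_2\le\frac\rho LJ(1+N)^2,\qquad[f_J]_2\le(L+2\rho D)(1+N)^2 .$$

Additional smoothness saves a further factor $\sqrt J$.

**Theorem 3.** Under Assumptions 3 and 5,
$$[y_J]_q\le C_qN^qJ^{(q-1)/2}\quad(q\ge1),\qquad[f_J]_q\le C_qN^qJ^{(q-3)/2}\quad(q\ge2).$$
The constant $C_q$ depends only on $q,L,D,r_0$ and bounds for the derivatives of $f$ of order at most $q+2$. In particular, it does not depend on the dimensions.

The proof rests on the following observation. A derivative of the iterates stays large only in directions of small curvature, and convexity forces the third derivative of $f$ to be small in those directions. The latter fact is Glaeser's inequality [13].

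### 4.3. Convergence of Algorithm 1

**Theorem 4.** Suppose Assumptions 2, 3 and 6 hold.

1. Under Assumption 4, Algorithm 1 stops after $O(J/\sigma^2)$ iterations, uniformly in $\tau,\sigma\in(0,1]$.
2. Let $(x_l,y_l)$ be $\sigma_l$-equilibria for parameters $(\tau_l,J_l)$, where $\sigma_l\to0$, $\tau_l\to0$ and $J_l\to\infty$ at arbitrary rates. At every accumulation point $(\bar x,\bar y)$, the point $\bar y$ solves the inner problem in (1) with a Lagrange multiplier $\bar\lambda$ such that
$$\big\langle\nabla_xF(\bar x,\bar y)+\bar\lambda\big(\nabla f^*(\bar x)-\nabla_xf(\bar x,\bar y)\big),\,x-\bar x\big\rangle\ge0\qquad\forall x\in\mathcal X.\tag{4}$$
If $\bar x$ is an interior point of $\mathcal X$, then $0\in\partial\varphi_\epsilon(\bar x)$.

For comparison, [1, Theorem 3] uses on the order of $J^8/\sigma^2$ outer iterations under the assumption discussed in Remark 1. The stationarity notion in [1] is a Fritz John condition, which holds at every interior point by [1, Proposition 7].

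Deducing stationarity from gradient consistency of an approximate value function is an established idea; see [14] for an entropy approximation. For the unperturbed pessimistic problem, stationary limits are obtained in [15] under constraint qualifications and an error bound.

## 5. Synthetic Lower Level Problems

### 5.1. One Family Attaining All Orders

Let $\mathcal X=[-1,1]^2$, $\mathcal Y=[-1,1]^3$, $y=(s,r,z)$ and $y_0=(1,1,0)$. For $k\in[3,4]$ and a small constant $\gamma>0$, define
$$f(x,y)=\frac{\|x\|^2}4+\frac a2\big(s^2+(2-a)r^2+z^2\big)+\frac a{16}z(r-s^2)-bz+\frac\gamma k|z|^k,\tag{5}$$
where $a=\gamma\|x\|^2$, and either $b=\gamma x_1x_2$ or $b=\gamma x_2$.

When $b=0$, the iterates travel along the parabola $r=s^2$, $z=0$. A small force $b$ moves $z$ nonlinearly, and $z$ pushes the iterates off the parabola. Because the path is curved, this displacement changes the final value to first order.

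**Theorem 5.** For sufficiently small $\gamma$, the function (5) satisfies Assumptions 1, 3 and 4 with $L=1$. It satisfies Assumption 2 if $b=\gamma x_1x_2$. If $k=4$, it is a polynomial and satisfies Assumption 5.

For all large $J$, and up to positive factors independent of $J$, the choice $k=3$ attains the first four rows of Table 1, and $k=4$ attains the last two rows for every $q$. The choice $b=\gamma x_1x_2$ gives the column "Jointly convex", and $b=\gamma x_2$ gives the column "Convex in $y$".

### 5.2. Divergence Almost Everywhere

The large derivatives in Theorem 5 occur near $x=0$. Under the LL assumptions of [1], they need not be confined to a small set.

**Theorem 6.** Let $\mathcal X=[0,1]$ and let $\mathcal Y$ be the unit disc in $\mathbb R^2$. There are a function $f$ satisfying Assumptions 1–4 with $f^*(x)=x^2/4$, a starting point $y_0$, and a sequence $J_i\to\infty$ such that, for almost every $x$,
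$$|f_{J_i}''(x)|\ge \frac{J_i}{(\ln J_i)^6}\qquad\text{for all large }i.$$

## 6. Conclusion

Under joint convexity, the unrolled value function approximates $f^*$ in $C^1$, which suffices for the barrier approach with an active constraint. It need not stay bounded in $C^2$, even for polynomial data, and Table 1 gives the exact growth at every order. We leave open whether its Hessians converge almost everywhere when $f$ is $C^\infty$.

## Appendix A. Proof of Theorems 1, 2 and 3

Dividing $f$ by $L$ does not change the iterates, so we take $L=1$ in this appendix.

### A.1. Proof of Supporting Lemmas

**Proof of Lemma 1.** Since $0\preceq\nabla_{yy}f\preceq I$, the map $T(y)=y-\nabla_yf(x,y)$ is nonexpansive on $\mathcal Y$. Hence $d_j$ is nonincreasing. The projected gradient inequality [16, Theorem 10.16] states that
$$2\big(f(x,y_{j+1})-f(x,y)\big)\le\|y_j-y\|^2-\|y_{j+1}-y\|^2\qquad\forall y\in\mathcal Y.$$
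Put $e_j=f_j-f^*$. Taking $y=y_j$ gives $d_j^2\le2(e_j-e_{j+1})$. Taking $y\in\mathcal S(x)$ shows that $\|y_j-y\|$ is nonincreasing and that $2\sum_{j\ge1}e_j\le D^2$. This proves the bound on $e_J$ and the convergence of $y_J$. It also gives
$$\sum_{j\ge1}jd_j^2\le2\sum_{j\ge1}e_j\le D^2 .$$
By monotonicity, $J(J-1)d_{J-1}^2\le 2D^2$. Together with $d_0\le D$, this yields $d_{J-1}\le2D/J$. Summing only over $J/2\le j<J$ gives $Jd_{J-1}\to0$.

Finally, let $\nu_J=T(y_{J-1})-y_J\in\mathcal N_{\mathcal Y}(y_J)$. Then $\nabla_yf(x,y_J)+\nu_J=T(y_{J-1})-T(y_J)$, which has norm at most $d_{J-1}$. ∎

**Proof of Lemma 2.** We have $\nabla f(w)-\nabla f(w')=\bar H(w-w')$ for an averaged Hessian $0\preceq\bar H\preceq I$. This gives (3). For two points $(x,y),(x,y')$ with $y,y'\in\mathcal S(x)$, optimality makes the right side of (3) nonpositive. So $\nabla_xf(x,\cdot)$ is constant on $\mathcal S(x)$, and Danskin's theorem applies. The gradient is continuous because $\mathcal S$ has compact graph. ∎

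For the next two lemmas, fix $x$ and write $H_j=\nabla_{yy}f(x,y_j)$. On sequences $a=(a_0,\dots,a_J)$ define the norm
$$\|a\|_E^2:=\max_{j\le J}\|a_j\|^2+\sum_{j<J}\langle H_ja_j,a_j\rangle .$$

**Lemma 3.** If $a_0=0$ and $a_{j+1}=(I-H_j)a_j-b_j$, then $\|a\|_E\le2\sum_{j<J}\|b_j\|$.

**Proof.** Let $B=\sum_{j<J}\|b_j\|$. Clearly $\|a_j\|\le B$. Since $H_j^2\preceq H_j$,
$$\|a_{j+1}\|^2\le\|a_j\|^2-\langle H_ja_j,a_j\rangle+3B\|b_j\|.$$
Summing gives $\sum_j\langle H_ja_j,a_j\rangle\le3B^2$. ∎

**Lemma 4.** Under Assumption 5, the bilinear maps $Q_j=\nabla_{yyy}f(x,y_j)$ satisfy
$$\sum_{j<J}\|Q_j[a_j,b_j]\|\le C\sqrt J\,\|a\|_E\|b\|_E .$$

**Proof.** For a unit vector $p$, let $\eta(t)=\langle\nabla_{yy}f(x,y_j+tp)a_j,a_j\rangle$. On $[-r_0,r_0]$ we have $\eta\ge0$ and $|\eta''|\le C\|a_j\|^2$. Taylor's formula at $\pm t$ therefore gives
$$|\eta'(0)|\le\eta(0)/t+Ct\|a_j\|^2,\qquad 0<t\le r_0 .$$
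Take $t=r_0/\sqrt J$, maximize over $p$, and sum over $j$. This proves the case $a=b$. In general, normalize $\|a\|_E=\|b\|_E=1$ and use $4Q[a,b]=Q[a+b,a+b]-Q[a-b,a-b]$. ∎

### A.2. Proof of Theorem 1

Let $\xi=x-x'$ and $\Delta_j=y_j(x)-y_j(x')$. Nonexpansiveness gives $\|\Delta_{j+1}\|\le\|\Delta_j\|+\|\xi\|$, so $[y_J]_1\le J$.

Under Assumption 2, write $\nabla f(x,y_j(x))-\nabla f(x',y_j(x'))=(p,g)$. By (3),
$$\langle g,\Delta_j\rangle\ge\|g\|^2+\|p\|^2-\langle p,\xi\rangle\ge\|g\|^2-\|\xi\|^2/4.$$
Consequently,
$$\|\Delta_{j+1}\|^2\le\|\Delta_j-g\|^2\le\|\Delta_j\|^2+\|\xi\|^2/2,$$
and $[y_J]_1\le\sqrt{J/2}$.

By Rademacher's theorem, almost every $x$ is an interior point at which $f^*$ and all $y_J$ are differentiable. Fix such an $x$. For $y^*\in\mathcal S(x)$, the function $f(\cdot,y^*)-f^*$ is minimized at $x$, so $\nabla f^*(x)=\nabla_xf(x,y^*)$. The function $x'\mapsto\langle\nu_J,y_J(x')\rangle$ is maximized at $x$, so $\nabla y_J^\top\nu_J=0$. Hence
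$$\nabla f_J-\nabla f^*=\big(\nabla_xf(x,y_J)-\nabla_xf(x,y^*)\big)+\nabla y_J^\top\big(\nabla_yf(x,y_J)+\nu_J\big).\tag{6}$$
With $y^*=\lim y_J$, the two terms have norms at most $\|y_J-y^*\|\le D$ and $Jd_{J-1}\le2D$. Both tend to zero by Lemma 1.

Under Assumption 2, the second term of (6) has norm at most $\sqrt2D/\sqrt J$. By (3) and the optimality of $y^*$, the squared norm of the first is at most
$$\langle\nabla_yf(x,y_J)-\nabla_yf(x,y^*),y_J-y^*\rangle\le\langle\nabla_yf(x,y_J)+\nu_J,y_J-y^*\rangle\le2D^2/J.$$
Thus $\|\nabla f_J-\nabla f^*\|\le2\sqrt2D/\sqrt J$. Since $f_J-f^*$ is Lipschitz and $\mathcal X$ is convex, these almost everywhere bounds give the stated Lipschitz constants. ∎

### A.3. Proof of Theorem 2

The Jacobians $U_j=\nabla y_j$ satisfy $\|U_j\|\le N$ for $j\le J$, and
$$U_{j+1}=(I-H_j)U_j-\nabla_{yx}f(x,y_j).$$
The map $x\mapsto(x,y_j(x))$ is $(1+N)$-Lipschitz. Subtracting the recursions at two points therefore gives $[y_{j+1}]_2\le[y_j]_2+\rho(1+N)^2$, which proves the first bound.

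Next, $\nabla f_J=\nabla_xf+U_J^\top\nabla_yf$, and $\|\nabla_yf(x,y_J)\|\le2D/J$ by Lemma 1. Hence
$$[f_J]_2\le(1+N)^2+(2D/J)[y_J]_2\le(1+2\rho D)(1+N)^2.\qquad∎$$

### A.4. Proof of Theorem 3

By polarization, it suffices to bound derivatives in a unit direction $e$. Let $a_j^{(q)}$ be the $q$-th derivative of $y_j$ in that direction. Put $w_j^{(1)}=(e,a_j^{(1)})$ and $w_j^{(q)}=(0,a_j^{(q)})$ for $q\ge2$.

Define $A_q=N^qJ^{(q-1)/2}$. Since $N\ge\sqrt J$,
$$JA_{q-1}\le A_q,\qquad A_{i_1}\cdots A_{i_l}=A_qJ^{(1-l)/2}\quad\text{if }i_1+\dots+i_l=q.\tag{7}$$
Differentiating (2) gives
$$a^{(q)}_{j+1}=(I-H_j)a^{(q)}_j-b^{(q)}_j,\qquad a_0^{(q)}=0.$$
Here $b_j^{(1)}=\nabla_{yx}f\,e$. For $q\ge2$, $b_j^{(q)}$ is a fixed linear combination of the terms
$$\nabla^l(\nabla_yf)\big[w_j^{(i_1)},\dots,w_j^{(i_l)}\big],\qquad l\ge2,\quad i_1+\dots+i_l=q.\tag{8}$$

*Step 1: we show by induction that $\|a^{(q)}\|_E\le CA_q$ and $\|b_j^{(q)}\|\le CA_q/\sqrt J$.*

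Let $q=1$ and omit the superscript. The second bound holds because $\|b_j\|\le1$. If $N=J$, the first follows from Lemma 3.

Under Assumption 2, the Cauchy–Schwarz inequality for the form $\nabla^2f$ gives $|\langle b_j,v\rangle|\le\langle H_jv,v\rangle^{1/2}$ for all $v$. Apply this with $v=(I-H_j)a_j$, and put $E_j=\langle H_ja_j,a_j\rangle$. Then
$$\|a_{j+1}\|^2\le\|a_j\|^2-E_j+2\sqrt{E_j}+1\le\|a_j\|^2-E_j/2+3 .$$
Thus $\|a\|_E^2\le9J$.

Now let $q\ge2$. By induction and (7), a term (8) has norm at most $CA_qJ^{(1-l)/2}$. This proves the bound on $b_j^{(q)}$. It also shows that the terms with $l\ge3$ contribute at most $CA_q$ to $\sum_j\|b_j^{(q)}\|$.

A term with $l=2$ equals $Q_j[a_j^{(i)},a_j^{(q-i)}]$ plus terms having $(e,0)$ as an argument. By Lemma 4, the former contributes at most $C\sqrt JA_iA_{q-i}=CA_q$ to the sum. The latter contribute at most $CJA_{q-1}\le CA_q$. Lemma 3 completes the induction and proves the bound on $[y_J]_q$.

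*Step 2: we show that $\|H_J^{1/2}a_J^{(q)}\|\le CA_qJ^{-1/4}$.*

We may assume $J\ge4$. Let $K=\lfloor\sqrt J\rfloor$. For $J-K\le j\le J$, Lemma 1 gives $\|y_j-y_J\|\le4D/\sqrt J$, so $\|H_j-H_J\|\le C/\sqrt J$. On the last $K$ steps we can therefore write
$$a^{(q)}_{j+1}=(I-H_J)a^{(q)}_j-\tilde b_j,\qquad\|\tilde b_j\|\le CA_q/\sqrt J.$$
Since $\|H_J^{1/2}(I-H_J)^i\|\le(i+1)^{-1/2}$, it follows that
$$\|H_J^{1/2}a_J^{(q)}\|\le CA_q\Big((K+1)^{-1/2}+J^{-1/2}\sum_{i<K}(i+1)^{-1/2}\Big)\le CA_qJ^{-1/4}.$$

*Step 3: the derivatives of $f_J$.*

For $q\ge2$, the $q$-th derivative of $f_J$ is a linear combination of terms $\nabla^lf[w_J^{(i_1)},\dots,w_J^{(i_l)}]$ with $l\ge1$. Each is at most $CA_q/J$, which is the claimed bound:

- For $l=1$, use $\|\nabla_yf(x,y_J)\|\le2D/J$.
- For $l\ge3$, use (7).
- For $l=2$, Step 2 gives $|\langle H_Ja_J^{(i)},a_J^{(q-i)}\rangle|\le CA_iA_{q-i}J^{-1/2}=CA_q/J$. The terms containing $(e,0)$ are at most $CA_{q-1}\le CA_q/J$. ∎

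## Appendix B. Proof of Theorem 4

At a point with positive slack, let $\lambda=\tau/(f_J(x)+\epsilon-f(x,y))$. Suppose the second inequality of Definition 1 holds. Taking $y'\in\mathcal S(x)$ and using convexity gives $\lambda(f(x,y)-f^*(x))\le\sigma+h_0D$. Add the identity $\lambda(f_J+\epsilon-f)=\tau$ and use $f_J\ge f^*$ to obtain
$$\lambda\epsilon\le\sigma+\tau+h_0D.\tag{9}$$

**Part 1.** Let $y$ maximize $G(x,\cdot)$. By (9) with $\sigma=0$, we have $\lambda\le\Lambda$. Let $(x',y')=(x+\xi,y+\zeta)$ be another point with positive slack. With all gradients evaluated at $(x,y)$, Assumption 6, joint convexity and Theorem 2 give
$$\begin{aligned}
F(x',y')&\le F(x,y)+\langle\nabla F,(\xi,\zeta)\rangle+\tfrac{h_1}2\|\xi\|^2+h_1\|\xi\|\|\zeta\|-\tfrac\mu2\|\zeta\|^2,\\
f(x',y')&\ge f(x,y)+\langle\nabla f,(\xi,\zeta)\rangle,\\
f_J(x')&\le f_J(x)+\langle\nabla f_J,\xi\rangle+2(L+2\rho D)J\|\xi\|^2.
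\end{aligned}$$
Combine these with concavity of the logarithm and $\langle\nabla_yG,\zeta\rangle\le0$, and maximize over $y'$. The result is
$$\varphi_{\epsilon,\tau,J}(x')\le\varphi_{\epsilon,\tau,J}(x)+\langle\nabla_xG(x,y),\xi\rangle+\tfrac{K_J}2\|\xi\|^2 .$$
Step 3 of the algorithm minimizes the right side over $\mathcal X$. If the stopping test fails, the objective therefore falls by at least
$$\min\Big\{\frac\sigma2,\ \frac{\sigma^2}{2K_J(\operatorname{diam}\mathcal X)^2}\Big\}.$$
The objective is bounded above uniformly in $\tau$ and $J$. It is also uniformly bounded below, as the choice $y=y_J(x)$ shows. Since $K_J=O(J)$, part 1 follows.

**Part 2.** By (9), we may pass to a subsequence on which $(x_l,y_l,\lambda_l)\to(\bar x,\bar y,\bar\lambda)$. Lemma 1 shows that $\bar y$ is feasible in (1). Since $\lambda_l$ times the slack equals $\tau_l$, complementary slackness holds in the limit.

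The second inequality of Definition 1 shows that $\bar y$ maximizes $F(\bar x,\cdot)-\bar\lambda f(\bar x,\cdot)$ over $\mathcal Y$. Hence $\bar y$ is optimal with multiplier $\bar\lambda$. By Theorem 1 and Lemma 2, $\nabla f_{J_l}(x_l)\to\nabla f^*(\bar x)$, so the first inequality gives (4).

For the last assertion, define
$$\psi_\lambda(x)=\max_{y\in\mathcal Y}\{F(x,y)+\lambda(f^*(x)+\epsilon-f(x,y))\}.$$
The inner problem in (1) satisfies Slater's condition, and the argument for (9) bounds its multipliers by $\Lambda$. Thus $\varphi_\epsilon=\min_{0\le\lambda\le\Lambda}\psi_\lambda$ is Lipschitz.

The function $\psi_{\bar\lambda}$ touches $\varphi_\epsilon$ from above at $\bar x$. If $\bar x$ is interior, Danskin's theorem and (4) give $\nabla\psi_{\bar\lambda}(\bar x)=0$. For every direction $d$, the Clarke derivative then satisfies
$$\varphi_\epsilon^\circ(\bar x;d)\ge\limsup_{t\downarrow0}\frac{\varphi_\epsilon(\bar x)-\varphi_\epsilon(\bar x-td)}t\ge0 .$$
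Hence $0\in\partial\varphi_\epsilon(\bar x)$. ∎

## Appendix C. Proof of Theorems 5 and 6

### C.1. Proof of Theorem 5

*The assumptions.* On $(-2,2)^5$, diagonal dominance gives $\nabla_{yy}f\succeq\frac a2I$. Also $\nabla_{xx}f=\frac12I+O(\gamma)$, and the other Hessian blocks are $O(\gamma)$. So $L=1$ is admissible.

If $b=\gamma x_1x_2$, then $\|\nabla_{yx}f\|^2\le C\gamma^2\|x\|^2=C\gamma a$. The full Hessian is then positive semidefinite for small $\gamma$. The smoothness assertions are immediate.

The gradient step is
$$\begin{aligned}
s^+&=(1-a)s+azs/8,\\
r^+&=(1-a)^2r-az/16,\\
z^+&=(1-a)z-a(r-s^2)/16+b-\gamma|z|^{k-2}z.
\end{aligned}\tag{10}$$
On $\mathcal X\times\mathcal Y$, clearly $|s^+|,|r^+|\le1$. The value $z^+$ is nondecreasing in $z$. Since $|b|\le\gamma$, it is at most $1$ at $z=1$ and at least $-1$ at $z=-1$. This proves Assumption 3.

*A scaling limit.* Put $\delta=(\gamma J)^{-1/(k-2)}$ and
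$$\ell=\begin{cases}\delta(\gamma J)^{-1/2}&\text{if }b=\gamma x_1x_2,\\ \delta(\gamma J)^{-1}&\text{if }b=\gamma x_2.\end{cases}$$
For fixed $\beta\in\mathbb R$ and large $J$, take $x=((\gamma J)^{-1/2},\ell\beta)$. In both cases,
$$a=(1+O(\delta^2))/J,\qquad b=\delta\beta/J,\qquad \gamma\delta^{k-2}=1/J.$$
Substitute
$$s_j=(1-a)^j+\delta S_j,\qquad r_j=(1-a)^{2j}+\delta R_j,\qquad z_j=\delta Z_j.$$
Up to an error $o(1/J)$ per step on bounded sets, (10) becomes the Euler scheme with step $1/J$ for
$$\begin{aligned}
S'&=-S+e^{-t}Z/8,\\
R'&=-2R-Z/16,\\
Z'&=\beta-Z-|Z|^{k-2}Z-(R-2e^{-t}S)/16,
\end{aligned}\tag{11}$$
with zero initial data.

Let $Z_*$ be the maximum of $|Z|$ on an interval of existence $[0,T]\subset[0,1]$. Then $|S|\le Z_*/8$ and $|R|\le Z_*/16$, so the last term of (11) is at most $Z_*/50$ in absolute value. At a time where a positive maximum is attained, the left derivative of $|Z|$ is nonnegative. Hence $Z_*+Z_*^{k-1}\le|\beta|+Z_*/50$, and
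$$Z_*\le\min\{2|\beta|,\ |\beta|^{1/(k-1)}\}.\tag{12}$$
The solution therefore exists on $[0,1]$. The vector field is locally Lipschitz, so the scheme converges to this solution. If $\beta>0$, then (12) gives $Z'>0$ whenever $Z=0$. Thus $Z>0$ on $(0,1]$.

*The final value.* At $y_J$, every term of (5) containing $z$ is $O(\delta^2/J)$. Expanding the remaining terms gives
$$f_J(x)-\frac{\|x\|^2}4=c_J+\frac\delta J\big(\Phi(\beta)+o(1)\big),\qquad z_J=\delta\big(Z(1)+o(1)\big),\tag{13}$$
where $c_J$ is independent of $\beta$. By the first two equations of (11),
$$\Phi(\beta)=e^{-1}S(1)+2e^{-2}R(1)=\frac{e^{-2}}8\int_0^1(1-e^{2t-2})Z(t)\,dt .$$
Moreover, $\|\nabla_yf(x,0)\|=|b|$ and $\nabla_{yy}f\succeq\frac a2I$ imply
$$0\le\|x\|^2/4-f^*(x)\le b^2/a=O(\delta^2/J).$$
So $f_J-f^*$ has the same expansion as the first expression in (13).

As functions of $\beta$, both $\Phi$ and $Z(1)$ vanish at $0$, are positive for $\beta>0$, and grow sublinearly by (12). Neither is a polynomial. For every $q$, each therefore has a nonzero $q$-th divided difference at some fixed nodes.

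A $q$-th divided difference of a function $g$ along a line is at most $[g]_q/q!$ in absolute value. Apply this to (13) in the variable $x_2=\ell\beta$. For large $J$,
$$[y_J]_q\ge\frac{c_q\delta}{\ell^{q}},\qquad[f_J-f^*]_1\ge\frac{c_1\delta}{J\ell},\qquad[f_J]_q\ge\frac{c_q\delta}{J\ell^q}-\frac12\quad(q\ge2).$$
Inserting $\delta$ and $\ell$ for $k=3$ and $k=4$ gives the entries of Table 1. ∎

### C.2. Proof of Theorem 6

We use a gliding hump construction. The iterates cross a sequence of annuli, each much more slowly than the previous one. In each annulus, a first perturbation makes the polar angle sensitive to $x$. A second supplies a third derivative in the angle, and a third makes the final value depend on the angle.

*Step 1: the construction.* Let $y_0=(1,0)$ and $R_i=16^{-i}$ for $i\ge0$. Choose a smooth convex nondecreasing function $\psi$ on $[0,\infty)$ that vanishes exactly on $[0,1/16]$ and has $\psi'(r)=r$ for $r\ge1/8$. Put $\psi_i(y)=R_i^2\psi(\|y\|/R_i)$.

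Fix nonzero smooth functions $\chi_1,\chi_2,\chi_3\ge0$ with compact supports in $(0,\frac12)$, $(\frac12,1)$ and $(1,2)$, respectively. Require $\chi_3$ to be nondecreasing on $[1,\frac32]$, with $\chi_3(\frac32)>0$.

At stage $i$, use the coordinate $t=\ln(R_i/\|y\|)$ and the polar angle $\theta$. The parameters of this stage are a small $h>0$, an integer $M\ge1/h$, and phases $\vartheta_1,\vartheta_2,\vartheta_3$. Put
$$\kappa=1/\ln(1/h),\qquad\omega=h^{-1/2},\qquad B_l(y)=\chi_l(t)\sin(\theta+\vartheta_2)\quad(l=1,3),$$
and define
$$g_i(x,y)=h\big[\psi_i(y)+\kappa\sin(\omega x+\vartheta_1)B_1(y)+\kappa B_3(y)\big]+\kappa M^{-3}\chi_2(t)\cos(M\theta+\vartheta_3).\tag{14}$$
We call the last term the *ripple*. Constants below may depend on $i$.

Outside the annulus $0<t<2$ we have $g_i=h\psi_i$, which is convex. Inside it,
$$\nabla_{yy}g_i=h(I+O(\kappa)),\qquad\nabla_{yx}g_i=O(\kappa\sqrt h),\qquad\nabla_{xx}g_i=O(\kappa).$$
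All second derivatives of $\nabla_yg_i$ are $O(\kappa)$. So for small $h$, the function $g_i+2^{-i-4}x^2$ is convex, and the second derivatives of $g_i$ and of $\nabla_yg_i$ have norm at most $2^{-i-4}$.

With such choices, $f=x^2/4+\sum_ig_i$ satisfies Assumptions 1, 2 and 4 with $L=1$. Both $f$ and $\nabla_yf$ are $C^2$, so every $f_J$ is $C^2$ once the projection is inactive. The gradient step is nonexpansive and fixes $0$. Hence Assumption 3 holds, $\|y_j\|$ is nonincreasing, and $f^*(x)=x^2/4$.

The same statements hold for the partial sums $f^{(i)}=x^2/4+\sum_{l\le i}g_l$. Suppose the stages before $i$ are fixed. We study $f^{(i)}$ with $J=\lfloor3/(2h)\rfloor$. In Steps 2–4 we omit its newest ripple, fix $x$, and let $h\to0$. The estimates are uniform in the phases.

*Step 2: the limiting path.* For $i\ge1$, the minimizers of $f^{(i-1)}(x,\cdot)$ form the disc of radius $R_i$. Its iterates stay outside this disc, since its gradient has norm at most $1/8$ times the distance to the disc. They therefore converge to a boundary point, with some angle $\theta_0(x)$. For $i=0$, set $\theta_0=0$.

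Over any fixed number of steps, adding $g_i$ changes the iterates by $O(h)$. In $R_i\le\|y\|\le2R_i$, the function $f^{(i)}$ is radial and its gradient step is independent of $x$. Each step there preserves the angle, multiplies the radius by at most $1-h$, and leaves the radius at least $R_i-O(h)$. In the annulus $0<t<2$, the step is $y\mapsto(1-h)y+O(h\kappa)$. It follows that
$$y_{\lfloor t/h\rfloor}\to\bar y(t):=R_ie^{-t}(\cos\theta_0,\sin\theta_0),\qquad0<t\le3/2,$$
locally uniformly in $t$. By nonexpansiveness, $u_j:=y_j'(x)$ remains $O(1)$ until the iterates reach the support of $B_1$.

*Step 3: sensitivity of the angle.* While the iterates cross that support,
$$u_{j+1}=\big((1-h)I+O(h\kappa)\big)u_j-h\kappa\omega\cos(\omega x+\vartheta_1)\nabla B_1(y_j).$$
Since $\kappa\omega\to\infty$, at $j=\lfloor1/(2h)\rfloor$ we obtain
$$\frac{u_j}{\kappa\omega}=-\cos(\omega x+\vartheta_1)\int_0^{1/2}e^{t-1/2}\nabla B_1(\bar y(t))\,dt+o(1).$$
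Between the supports of $B_1$ and $B_3$, the step is exactly $y\mapsto(1-h)y$. All iterates in this middle zone have a common angle $\theta_*(x)$. Taking the component of $u_j$ perpendicular to the ray gives
$$\theta_*'(x)=-\kappa\omega\big(c_1\cos(\omega x+\vartheta_1)\cos(\theta_0+\vartheta_2)+o(1)\big),\qquad c_1>0.\tag{15}$$

*Step 4: dependence of the final value on the angle.* Let $V_j(y)$ be the value obtained after running $J-j$ steps from $y$. The quantity $P:=\partial_\theta V_j(y_j)$ is the same for all iterates in the middle zone, because the step there commutes with rotations.

Compute $P$ at $j=\lfloor1/h\rfloor$, and put $K=J-j$. The remaining steps send a nearby point $y$ to
$$(1-h)^Ky-h\kappa\sum_{l<K}(1-h)^{K-1-l}\nabla B_3\big((1-h)^ly\big)+O(\kappa^2),$$
with the error bounded in $C^1$. Insert this into $h(\frac12\|\cdot\|^2+\kappa B_3)$, and use $\langle y,\nabla B_3(y)\rangle=-\chi_3'(t)\sin(\theta+\vartheta_2)$. The term of order zero in $\kappa$ is radial, so
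$$P=h\kappa\big(c_2\cos(\theta_0+\vartheta_2)+o(1)\big),\qquad c_2=\chi_3(\tfrac32)+\int_1^{3/2}e^{2t-3}\chi_3'(t)\,dt>0.\tag{16}$$

*Step 5: the ripple.* Write $w_j=(1,u_j)$ and $p_j=\nabla V_j(y_j)$. Differentiating (2) twice gives
$$f_J''=\nabla^2f[w_J,w_J]-\sum_{j<J}\big\langle p_{j+1},\nabla^2(\nabla_yf)[w_j,w_j]\big\rangle.\tag{17}$$
Now fix $h$, restore the ripple, and let $M\to\infty$. The iterates change by $O(M^{-2})$, and $u_j,p_j$ change by $o(1)$. The third derivative of the ripple is
$$\kappa\chi_2(t)\sin(M\theta+\vartheta_3)(\nabla\theta)^{\otimes3}+O(1/M).$$
By (17), uniformly in $x$ and the phases, $f_J''$ changes by $-\mathcal A\sin(M\theta_*+\vartheta_3)+o(1)$, where
$$\mathcal A=\kappa\,(\theta_*')^2P\sum_{j<J}\frac{\chi_2(t(y_j))}{\|y_j\|\,\|y_{j+1}\|}$$
is computed without the ripple. By Step 2, the sum is $(c_3+o(1))/h$ as $h\to0$, with $c_3>0$. Equations (15) and (16) then give
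$$|\mathcal A|=\frac{\kappa^4}h\Big(c_1^2c_2c_3\cos^2(\omega x+\vartheta_1)\,|\cos(\theta_0+\vartheta_2)|^3+o(1)\Big).$$

*Step 6: choice of the parameters.* Take $x$ and the three phases independent and uniformly distributed. Then $|\mathcal A|\ge\kappa^{9/2}/h$ with probability tending to one as $h\to0$.

Neither $\mathcal A$, nor $\theta_*$, nor the value of $f_J''$ without the ripple depends on $\vartheta_3$. Moreover, for a uniform phase $\vartheta$, the probability that $|v-\sin\vartheta|\le\sqrt\kappa$ tends to zero uniformly in $v\in\mathbb R$. Choosing first $h$ small and then $M$ large, we obtain
$$|f_J''(x)|\ge\kappa^5/h-1\ge J/(\ln J)^6+1$$
with probability at least $1-2^{-i}$. By Fubini's theorem, we can fix the phases so that this holds outside a set of $x$ of measure at most $2^{-i}$. Set $J_i=J$.

The first $J_i$ iterates for $f^{(i)}$ lie in a compact subset of $\{\|y\|>R_{i+1}\}$, uniformly in $x$. On that region, each later term $g_l$ is just $h_l\psi_l$. By (17), we can choose the later $h_l$ so small that together they change $f_{J_i}''$ by at most $1$. This imposes only finitely many restrictions at each stage. The Borel–Cantelli lemma completes the proof. ∎

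## References

[1] H. Huo, R. Liu, Z. Su. A perturbed value-function-based interior-point method for perturbed pessimistic bilevel problems. arXiv:2401.03636, 2024.

[2] L. Lampariello, S. Sagratella, O. Stein. The standard pessimistic bilevel problem. *SIAM J. Optim.* 29, 2019.

[3] R. Liu, X. Liu, S. Zeng, J. Zhang, Y. Zhang. Value-function-based sequential minimization for bi-level optimization. *IEEE Trans. Pattern Anal. Mach. Intell.* 45, 2023.

[4] J. C. Gilbert. Automatic differentiation and iterative processes. *Optim. Methods Softw.* 1, 1992.

[5] S. Mehmood, P. Ochs. Automatic differentiation of some first-order methods in parametric optimization. arXiv:1910.05696, 2019.

[6] P. Ablin, G. Peyré, T. Moreau. Super-efficiency of automatic differentiation for functions defined as a minimum. arXiv:2002.03722, 2020.

[7] D. Scieur, Q. Bertrand, G. Gidel, F. Pedregosa. The curse of unrolling: rate of differentiating through optimization. arXiv:2209.13271, 2022.

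[8] S. Mehmood, F. Knoll, P. Ochs. Understanding the curse of unrolling. arXiv:2602.19733, 2026.

[9] Finite-inner-loop analysis for bilevel optimization. arXiv:2612.06854, 2026.

[10] M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. ICML, 2016.

[11] S. Mehmood, P. Ochs. Differentiating the value function by using convex duality. AISTATS, 2021.

[12] D. Davis, W. Yin. Convergence rate analysis of several splitting schemes. In *Splitting Methods in Communication, Imaging, Science, and Engineering*, Springer, 2016.

[13] G. Glaeser. Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier* 13, 1963.

[14] G.-H. Lin, M. Xu, J. J. Ye. On solving simple bilevel programs with a nonconvex lower level program. *Math. Program.* 144, 2014.

[15] Q. Cao, B. Zeng, S. Zeng, J. Zhang. Single-loop gradient algorithms for pessimistic bilevel optimization problems. arXiv:2609.11183, 2026.

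[16] A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.
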